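# Near-Optimal Distribution-Free Confidence Sequences in Every Norm for Convex Risk Minimizers under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence sets for the minimizer of a convex risk on $\mathbb R^d$ under $\varepsilon$-local differential privacy (LDP), with finite-sample coverage required for every distribution. Size is measured in an arbitrary seminorm. We show that the minimax size is governed by the 2-summing norm $\kappa$, the least value of $\sqrt{\operatorname{tr}\Sigma}$ such that $\|x\|^2\le x^\top\Sigma x$ for all $x$.

For every convex 1-Lipschitz loss, we construct a single-pass confidence sequence that uses one bit per user. Suppose that $\varepsilon\le1$ and that the risk grows quadratically, with known constant $\mu$, around a minimizer in the unit ball. After a burn-in, the diameter is then
$$O\Big(\frac{\kappa}{\mu\varepsilon}\sqrt{\frac{d\log(1/\alpha)+\log\log t}{t}}\Big).$$
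Conversely, take the loss to be the distance to a random convex set. For large $d$ and $n\ge d^2/\varepsilon^2$, every distribution-free protocol on $n$ users, even a fully interactive one, has diameter $\Omega\big(\kappa\sqrt{d/n}/(\mu\varepsilon\log^7d)\big)$ at some such distribution. For Euclidean seminorms we remove the logarithmic loss.

In particular, in the worst case and up to logarithms, simultaneous intervals for $M$ coefficients are $\sqrt M$ times wider than a single interval. Neither private point estimation nor non-private inference pays this factor.

## 1 Introduction

Quantiles, geometric medians, quantile regression coefficients and logistic regression coefficients all minimize a convex risk. An analyst rarely wants an interval for only one coordinate of such a parameter. The usual request is a table of intervals, a band of predictions, or a joint region. When the data arrive as privatized reports, this raises a basic question: how small can a joint confidence set be if its coverage may not rest on regularity assumptions?

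In the local model of privacy, each user randomizes their record before releasing anything (Duchi et al., 2018). For one quantile, Anonymous (2027) constructs a confidence sequence (CS) in this model that is valid for every distribution. Under regularity conditions it shrinks at the non-private rate. The construction uses monotonicity: a report about one threshold is evidence against every candidate on one side of it. That paper closes by proposing to share reports among several quantiles.

For vector parameters, Liu & Hu (2026) and Chang et al. (2026) obtain locally private confidence statements that are asymptotic and require smoothness. Takatsu & Kuchibhotla (2025) give honest confidence sets for risk minimizers, but from raw data. To our knowledge, the optimal size of a distribution-free private confidence set for a convex risk minimizer was not known in any norm.

We determine it in every seminorm, up to logarithmic factors. Table 1 shows the consequence for multiplicity. For general convex losses, reports essentially cannot be shared: dividing the users among $M$ separate intervals is already optimal up to logarithms.

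**Table 1:** Worst-case sizes for fixed $\alpha$ and large $n$, omitting logarithms. Here $\rho=\sqrt{d/n}/(\mu\varepsilon)$, and $\omega$ is the largest value of $\|x\|$ on the Euclidean unit sphere.

| Task | One coefficient | $M$ coefficients | Any seminorm | Bound proved |
|---|---|---|---|---|
| Non-private confidence set | $1/(\mu\sqrt n)$ | $1/(\mu\sqrt n)$ | $\omega/(\mu\sqrt n)$ | upper |
| LDP point estimate | $\rho$ | $\rho$ | $\omega\rho$ | upper |
| **LDP confidence set** | $\rho$ | $\sqrt M\rho$ | $\kappa\rho$ | **upper and lower** |

We make three contributions.

*(i) Anytime-valid inference for every convex Lipschitz loss.* Our procedure displaces a stochastic gradient iterate in a random direction, waits for it to return, magnifies the remaining displacement, and repeats. Repeated returns certify an ellipsoid whose shape the analyst chooses (Theorems 1 and 2).

*(ii) A lower bound in every seminorm.* In the worst case over losses, no LDP protocol improves on these ellipsoids by more than logarithmic factors (Theorem 3). This is the main result. Users may report any privatized function of their record, and may speak repeatedly.

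*(iii) The exact order for Euclidean seminorms.* For these we match the dependence on $d$, $\alpha$, $\varepsilon$, $\mu$ and the seminorm up to a universal constant, from a polynomial burn-in until time $\exp(e^d)$ (Theorem 4).

Appendix A credits the techniques we build on, and Appendix B contains the proofs.

## 2 Preliminaries

Write $|\cdot|$ for the Euclidean norm and fix a nonzero seminorm $\|\cdot\|$ on $\mathbb R^d$. All diameters are measured in $\|\cdot\|$. The letters $c$ and $C$ denote positive universal constants.

Users hold i.i.d. records $X_1,X_2,\ldots$ with law $P$. The loss $\ell(x;X)$ is convex and 1-Lipschitz in $x\in\mathbb R^d$, and the risk is $f_P(x)=\mathbb E\{\ell(x;X)-\ell(0;X)\}$.

**Definition 1 (LDP).** A protocol on $n$ users is $\varepsilon$-LDP if its transcript $z$ has a density $\prod_{t\le n}q_t(z\mid X_t)$ with $q_t(z\mid X)\le e^\varepsilon q_t(z\mid X')$ for all $t,z,X,X'$. The transcript includes the analyst's randomness.

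The product form holds whenever each message depends only on its sender's record, its sender's randomness and earlier messages. The definition therefore includes fully interactive protocols.

**Definition 2 (Distribution-free coverage).** A random set $C_n$ is *distribution-free* if $\Pr(\theta\in C_n)\ge1-\alpha$ for every $P$ and every minimizer $\theta$ of $f_P$. A sequence $(C_t)$ is a *distribution-free CS* if the same bound holds for the event $\{\theta\in C_t\text{ for all }t\}$.

**Definition 3 (2-summing norm).** Let
$$\kappa^2=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq0,\ \|x\|^2\le x^\top\Sigma x\text{ for all }x\}.$$

This is the 2-summing norm of the identity map from Euclidean space to $(\mathbb R^d,\|\cdot\|)$ (Pietsch, 1967), although we use only the displayed formula. Three examples follow directly from it.

- If $\|x\|=|Ax|$, then $\kappa$ is the Frobenius norm of $A$. We call these seminorms Euclidean.
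- If $\|x\|=\max_{j\le M}|x_j|$, then $\kappa=\sqrt M$.
- For the $\ell_p$ norm with $2\le p\le\infty$, we have $\kappa=\sqrt d$.

## 3 Methodology

Let $\Sigma$ attain the minimum in Definition 3. Put $\Gamma=(\Sigma/\kappa^2+I/d)/2$ and $|x|_\Gamma^2=x^\top\Gamma x$. Then
$$\operatorname{tr}\Gamma=1,\qquad \|x\|\le\sqrt2\,\kappa|x|_\Gamma,\qquad |x|\le\sqrt{2d}\,|x|_\Gamma. \tag{1}$$
The procedure proposes balls in $|\cdot|_\Gamma$ and tests each one before reporting it.

### 3.1 Privatized subgradients

We use a one-bit form of the spherical mechanism of Duchi et al. (2018). The analyst announces a point $x_t$ and a uniformly random unit vector $W_t$. User $t$ computes $G_t\in\partial\ell(x_t;X_t)$ and returns $Y_t\in\{-1,1\}$ with conditional mean
$$\tanh(\varepsilon/2)\,|G_t|\operatorname{sign}\langle W_t,G_t\rangle.$$
The analyst forms $Z_t=BY_tW_t$, where $1/B=\tanh(\varepsilon/2)\,\mathbb E|W_{t,1}|$.

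Then $|Z_t|=B$, and the mean $g_t$ of $Z_t$ given the past belongs to $\partial f_P(x_t)$. Since $\mathbb E|W_{t,1}|\ge\sqrt{2/(\pi d)}$, we have $B\le3\sqrt d/\varepsilon$ for $\varepsilon\le1$. A *gradient step of size $\eta$* replaces $x_t$ by $x_t-\eta Z_t$ and consumes one fresh user.

### 3.2 Probing a proposed center

Let $J$ be the least integer with $4^J\ge8\sqrt d$. A *probe* takes a center $\hat\theta$, a scale $\rho$ and a budget $n$.

Draw $e=\Gamma^{1/2}\zeta$, where $\zeta$ has independent random signs as its coordinates in an eigenbasis of $\Gamma$. By (1), $|e|=1$. Set $y_0=32\rho e$. For $j=0,\ldots,J$, put $h_j=2^j\rho$ and $m_j=\lceil n2^{-j}\rceil$, and proceed as follows.

1. Start at $\hat\theta+y_j$ and take gradient steps of size $\eta_j=h_j/(B\sqrt{m_j})$ until the iterate $x$ satisfies $|x-\hat\theta|\le2h_j$.
2. If this has not happened after $m_j$ steps, the probe *fails* and stops.
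3. Otherwise set $y_{j+1}=8(x-\hat\theta)$.

A probe that completes every stage *passes*.

If a minimizer lies far from $\hat\theta$, convexity leaves almost no force to undo a displacement toward it. That component then grows by a factor of about eight per stage, while the tolerance only doubles.

### 3.3 Constructing the confidence sequence

Fix a tuning value $\mu>0$ and set $\hat\theta_0=0$. In round $i\ge1$, let $a_i$ be one plus the number of earlier rejections, and put
$$\rho_i=2^{-i},\qquad n_i=\Big\lceil\Big(\frac{64B}{\mu\rho_i}\Big)^2\Big\rceil,\qquad k_i=\Big\lceil96\log\frac{a_i(a_i+1)}{\alpha}+\frac2d\log(i+1)\Big\rceil.$$

**Proposal.** Starting at $\hat\theta_{i-1}$, take $k_in_i$ gradient steps of size $2\rho_i/(B\sqrt{k_in_i})$. Project each onto the Euclidean ball of radius $2\rho_i$ about $\hat\theta_{i-1}$. Let $\hat\theta_i$ be the average of the queried points.

**Test.** If $i\ge J$, run $k_i$ probes with parameters $(\hat\theta_i,\rho_i,n_i)$. If at most $k_i/24$ of them fail, *accept* the ellipsoid
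$$\{\theta:|\theta-\hat\theta_i|_\Gamma\le512\rho_i\}.$$
Otherwise *reject* it.

After $t$ users, $C_t$ is the most recently accepted ellipsoid, or $\mathbb R^d$ if there is none.

## 4 Theoretical Guarantees

**Theorem 1 (Privacy and coverage).** *For every convex 1-Lipschitz loss, $\varepsilon>0$, $\alpha\in(0,1)$ and $\mu>0$, the procedure is $\varepsilon$-LDP and $(C_t)$ is a distribution-free CS. Apart from a fixed factorization of $\Gamma$, it stores $O(d)$ numbers.*

For the results on size, assume throughout that $\varepsilon\le1$, $\alpha\le1/20$ and $\mu\le1/4$.

**Assumption 1 (Quadratic growth).** *The risk has a minimizer $\theta^*$ with $|\theta^*|\le1$, and $f_P(x)-f_P(\theta^*)\ge\mu|x-\theta^*|^2$ whenever $|x-\theta^*|\le1$.*

Let $\mathcal P(\mu)$ be the class of such laws. No smoothness is required.

**Theorem 2 (Diameter).** *Let $P\in\mathcal P(\mu)$, and run the procedure with this $\mu$. With probability at least $1-\alpha$, for all $t\ge Cd^{3/2}\log(1/\alpha)/(\mu\varepsilon)^2$,*
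$$\operatorname{diam}C_t\le C\kappa\bar\rho_t,\qquad\text{where}\quad \bar\rho_t=\frac1{\mu\varepsilon}\sqrt{\frac{d\log(1/\alpha)+\log\log t}{t}}.$$
*On the same event, the center of $C_t$ is within Euclidean distance $C\bar\rho_t$ of $\theta^*$.*

**Remark 1.** The iterated logarithm is added to $d\log(1/\alpha)$. It therefore affects only the constant until $t$ exceeds $\exp(e^d)$.

The lower bounds use the *set-valued median loss*. A record is a nonempty closed convex set $K$, and $\ell(x;K)=\operatorname{dist}(x,K)$ is the Euclidean distance to it. Points give the geometric median, and hyperplanes give least absolute deviation regression with unit-length covariates.

**Theorem 3 (Lower bound in every seminorm).** *Let $d\ge d_0$, a universal constant, and let $n\ge d^2/\varepsilon^2$. Let $C_n$ be a distribution-free confidence set for the set-valued median loss, computed by any $\varepsilon$-LDP protocol on $n$ users. Then for some $P\in\mathcal P(\mu)$, with probability at least $1/4$,*
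$$\operatorname{diam}C_n\ge\frac{c}{\log^7d}\cdot\frac{\kappa}{\mu\varepsilon}\sqrt{\frac dn}.$$

**Theorem 4 (Lower bound without logarithmic loss).** *Let $d\ge2$ and $n\ge d^2\log(1/\alpha)/\varepsilon^2$. Let $C_n$ be as in Theorem 3, and let $G\sim N(0,I_d)$. Then for some $P\in\mathcal P(\mu)$, with probability at least $1/4$,*
$$\operatorname{diam}C_n\ge c\,\frac{(\mathbb E\|G\|^2)^{1/2}}{\mu\varepsilon}\sqrt{\frac{d\log(1/\alpha)}n}.$$

**Remark 2.** For Euclidean seminorms $\mathbb E\|G\|^2=\kappa^2$, so Theorems 2 and 4 match in their common range up to time $\exp(e^d)$. For the maximum of $M$ coordinates, Theorem 4 gives only the Bonferroni factor $\sqrt{\log M}$. Theorem 3 shows that the true factor is $\sqrt M$, up to logarithms in $d$.

**Remark 3.** The lower bounds persist if coverage is required only at laws with a unique minimizer. Mixing in a small atom at $K=\{\theta\}$ makes any given minimizer $\theta$ unique. The transcript law converges in total variation as the atom vanishes.

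Without privacy, the Euclidean radius carries no factor of $d$ in large samples.

**Proposition 1 (Non-private benchmark).** *Let $\gamma_n=(1+\sqrt{2\log(1/\alpha)})/\sqrt n$. The set of points at which the empirical risk has a subgradient of length at most $\gamma_n$ is distribution-free. If $P\in\mathcal P(\mu)$ and $n\ge n_0(d,\mu,\alpha)$, this set lies within Euclidean distance $9\gamma_n/\mu$ of $\theta^*$ with probability at least $1-2\alpha$.*

## 5 Conclusions and Discussions

For convex risks with quadratic growth, the worst-case size of a locally private, distribution-free confidence set is determined up to logarithms by the 2-summing norm. Ellipsoids attain it in every seminorm.

The results have three limitations.

- The lower bounds are worst-case over losses. They do not exclude smaller sets for a particular loss, such as quantile regression or several quantiles of one variable.
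- The diameter guarantee needs a valid value of $\mu$ and an initial ball, although coverage needs neither.
- The constants and the power of $\log d$ are not optimized, and we make no claim about practical performance.

## References

Anonymous. Nonasymptotic anytime-valid inference for quantiles under local differential privacy. Submitted to ICLR, 2027.

L. Aolaritei and M. I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123, 2025.

F. Areces, J. C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

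T. T. Cai, R. Chen, and Y. Zhu. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164, 2023.

X. Chang, Y. Jiang, and Q. Hu. Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642, 2026.

S. Chatterjee, J. Duchi, J. Lafferty, and Y. Zhu. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

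A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4, 2014.

Y. Liu and Q. Hu. Locally private online quantile regression: estimation and inference. arXiv:2607.05312, 2026.

A. Pietsch. Absolut p-summierende Abbildungen in normierten Räumen. *Studia Mathematica*, 28, 1967.

R. T. Rockafellar and R. J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7, 1982.

K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Related work on certification and lower bounds

**Inference for convex problems.** Chatterjee et al. (2016) introduce a local complexity for stochastic convex optimization and raise the question of its dependence on dimension. Cai et al. (2023) obtain optimal intervals for the minimizer of a univariate convex function. Aolaritei & Jordan (2025) give anytime-valid bounds on suboptimality over a compact domain. Factorization norms also govern non-interactive private linear queries (Edmonds et al., 2020), where the goal is estimation.

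**Techniques.** Drawing distribution-free evidence from monotonicity at adaptively placed private queries comes from Anonymous (2027). Our proposal step is the restart scheme of Juditsky & Nesterov (2014). The probe resembles the noisy power method (Hardt & Price, 2014), and Areces et al. (2026) use random perturbations to find stationary points.

Hiding a long spike in a convex body is familiar from diameter approximation (Brieden et al., 2001). The chains in Section B.4 are a geometric form of pointer chasing, which Joseph et al. (2020) used for LDP lower bounds.

## B Proofs of the theoretical results

Write $\xi_t=Z_t-g_t$. Conditionally on the past, symmetrization gives
$$\mathbb Ee^{\langle v,\xi_t\rangle}\le\mathbb E\cosh(2B\langle v,W_t\rangle)\le e^{2B^2|v|^2/d}.$$
Hence, for predictable vectors $v_t$ with $\sum_t|v_t|^2\le V$ and any $y>0$,
$$\Pr\Big(\sum_t\langle v_t,\xi_t\rangle\ge y\Big)\le\exp\Big(-\frac{dy^2}{8B^2V}\Big). \tag{2}$$

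### B.1 Proof of Theorem 1

Each user sends one bit, whose two probabilities lie between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. This proves privacy. The memory claim is immediate. For coverage, fix a minimizer $\theta$.

*Step 1: one probe.* Suppose that $w:=|\theta-\hat\theta|_\Gamma>512\rho$. We show that the probe fails with probability at least $1/12$.

The variable $\langle e,\theta-\hat\theta\rangle$ is symmetric, with variance $w^2$ and fourth moment at most $3w^4$. By the Paley–Zygmund inequality, it is at least $w/2$ with probability at least $3/32$. Condition on such an $e$.

Put $a=\sqrt{2d}\,w$, $\Psi(x)=(|x-\theta|^2+a^2)^{1/2}$ and $u=-\nabla\Psi(\hat\theta)$. The function $\Psi$ is convex and 1-Lipschitz, with Hessian at most $I/a$. By (1), $\Psi(\hat\theta)\le2\sqrt d\,w$, so
$$\langle u,y_0\rangle\ge8\rho/\sqrt d.$$

Since $\theta$ minimizes the risk, $\langle\nabla\Psi(x_t),g_t\rangle\ge0$. During stage $j$, therefore, $\Psi$ increases by at most $h_j^2/(2a)+N_j$. Here $N_j=-\eta_j\sum_t\langle\nabla\Psi(x_t),\xi_t\rangle$, summed over the steps taken in that stage.

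A completed stage starts at $\hat\theta+y_j$, where $|y_j|\le32h_j$, and ends at $\hat\theta+y_{j+1}/8$. Apply the Hessian bound at the start and convexity at the end to obtain
$$\langle u,y_j\rangle-\tfrac18\langle u,y_{j+1}\rangle\le\frac{1025h_j^2}{2a}+N_j.$$
If the probe passes, multiply by $8^{-j}$, sum over $j$, and use $|y_{J+1}|\le16h_J$:
$$\frac{8\rho}{\sqrt d}\le2\cdot4^{-J}\rho+\frac{1025\rho^2}{a}+\sum_j8^{-j}N_j\le\frac{2\rho}{\sqrt d}+\sum_j8^{-j}N_j.$$
By (2) with $V=16\rho^2/(15B^2)$, this has probability at most $e^{-4}$. The failure probability is thus at least $(3/32)(1-e^{-4})>1/12$.

*Step 2: all rounds.* Call a tested round *erroneous* if its ellipsoid misses $\theta$. Given the proposal, its probes are independent. By Chernoff's bound, an erroneous round $i$ is accepted with conditional probability at most
$$e^{-k_i/96}\le\frac{\alpha}{a_i(a_i+1)}.$$
If the first $m-1$ erroneous rounds were rejected, the $m$-th has $a_i\ge m$. The probability of ever accepting an erroneous round is therefore at most $\sum_m\alpha/\{m(m+1)\}=\alpha$. ∎

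### B.2 Proof of Theorem 2

Consider a round with $|\hat\theta_{i-1}-\theta^*|\le2\rho_i$, as holds for $i=1$. Drop the subscript from $\rho_i,n_i,k_i$.

*Step 1: the proposal.* The usual telescoping bound for projected gradient descent gives
$$f_P(\hat\theta_i)-f_P(\theta^*)\le\frac{2\rho B}{\sqrt{kn}}+\frac1{kn}\sum_t\langle\theta^*-x_t,\xi_t\rangle.$$
Since $|\theta^*-x_t|\le4\rho$, (2) shows that the last term is below $32\rho B/\sqrt n$, except with probability $e^{-8dk}$. The right side is then less than $\mu\rho^2$. Assumption 1 and convexity give $|\hat\theta_i-\theta^*|\le\rho$.

*Step 2: the test.* Suppose this holds and $i\ge J$, so that every $h_j\le1$. If a probe fails in stage $j$, all iterates of that stage have $\delta_t:=|x_t-\theta^*|>h_j$. With $v_t=(x_t-\theta^*)/\delta_t$, Assumption 1 gives $\langle g_t,v_t\rangle\ge\mu h_j$. Thus
$$\delta_{t+1}\le\delta_t-\eta_j\mu h_j+\frac{\eta_j^2B^2}{2h_j}-\eta_j\langle v_t,\xi_t\rangle.$$
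The initial distance is at most $33h_j$, and $m_j\eta_j\mu\ge64\cdot2^{j/2}$. Failure therefore requires the noise terms to sum to at least $30\cdot2^{j/2}h_j$.

By (2) and a union bound over $j$, a probe fails with probability at most $e^{-100d}$. The round is rejected with probability at most $2^ke^{-100dk/24}\le e^{-3dk}$.

*Step 3: summation.* The two errors in round $i$ total at most $e^{-dk_i}\le\alpha/(i+1)^2$. So with probability at least $1-\alpha$, no round is rejected and $|\hat\theta_i-\theta^*|\le\rho_i$ for all $i$.

On this event, rounds $1,\ldots,i$ use at most $Ck_i4^iB^2/\mu^2$ users. Since $4^J\le32\sqrt d$, round $J$ ends before the stated burn-in. If $i\ge J$ is the last round completed at time $t$, then
$$4^i\le t\le Ck_{i+1}4^iB^2/\mu^2.$$
Hence $\rho_i\le C\bar\rho_t$, and (1) gives the diameter bound. ∎

### B.3 Two lemmas for the lower bounds

Divide each $q_t$ in Definition 1 by its value at a fixed record. With respect to a fixed measure, the transcript then has density
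$$\prod_t\{1+2\varepsilon\varphi_t(z,X_t)\},$$
where $|\varphi_t|\le1$ and every factor is at least $1/e$. Under i.i.d. records from $P$, its density is $\mathcal L_P(z)=\prod_t(1+2\varepsilon P\varphi_t)$, where $P\varphi_t=\int\varphi_t(z,\cdot)\,dP$.

Let $\varphi=(\varphi_t)_{t\le n}$, let $|v|_n^2=n^{-1}\sum_tv_t^2$, and define
$$D_z(P,Q)=|P\varphi-Q\varphi|_n.$$

**Lemma 1 (Change of measure).** *Suppose that $P$ and $Q$ are within total variation distance $1/400$. For every transcript event $E$ and all $x,y>0$,*
$$\Pr\nolimits_P\big(E,\ 400n\varepsilon^2D_z(P,Q)^2\le x\big)\le e^{-10y}+e^{x+y}\Pr\nolimits_Q(E). \tag{3}$$
*In particular, if $C_n$ is distribution-free and $\theta$ minimizes $f_Q$, then*
$$\Pr\nolimits_P\big(\theta\notin C_n,\ n\varepsilon^2D_z(P,Q)^2\le\log(1/\alpha)/2400\big)\le0.15. \tag{4}$$

*Proof.* Write $\mathcal L_Q/\mathcal L_P=\prod_t(1+\delta_t)$, where
$$\delta_t=\frac{2\varepsilon(Q\varphi_t-P\varphi_t)}{1+2\varepsilon P\varphi_t}.$$
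Then $|\delta_t|\le1/20$ and $11\sum_t\delta_t^2\le400n\varepsilon^2D_z^2$.

The transcript density integrates to one for every input. Integrate each input against the signed measure $P-10(Q-P)$, which has total mass one. This gives $\mathbb E_P\prod_t(1-10\delta_t)=1$.

For $|\delta|\le1/20$ we have $\log(1-10\delta)\ge-10\log(1+\delta)-110\delta^2$. Markov's inequality now yields
$$\Pr\nolimits_P\Big\{\log(\mathcal L_P/\mathcal L_Q)>11\sum_t\delta_t^2+y\Big\}\le e^{-10y},$$
which implies (3). For (4), take $x=y=\log(1/\alpha)/6$ and note that $\alpha^{5/3}+\alpha^{2/3}\le0.15$. ∎

A *list* consists of $N$ independent draws from some law, called *decoys*. To *plant* an item is to substitute it for a uniformly chosen entry.

**Lemma 2 (Planted items are rarely all influential).** *Let $(a_v)_{v\in V}$ be finitely many independent items. Plant each in its own list of length $N$, whose decoys have the same law as that item. Let $\Phi(a)$ be the conditional mean, given the items, of a function of the lists with values in the unit ball of $|\cdot|_n$. Let $E_v$ denote integration over $a_v$.*

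*(i) For $A\subseteq V$, with the items outside $A$ fixed,*
$$\mathbb E\Big|\prod_{v\in A}(I-E_v)\Phi\Big|_n^2\le N^{-|A|}.$$

*(ii) For $0<\lambda\le1/|V|$,*
$$\Pr\big(|\Phi-E_v\Phi|_n\ge\lambda\text{ for all }v\in V\big)\le\Big(\frac{4|V|}{\lambda^2N}\Big)^{|V|}.$$

*Proof.* (i) For one list, the adjoint of conditional expectation given the item sends a function $g$ to its average over the $N$ entries. On mean-zero functions, this map has $L^2$ norm at most $N^{-1/2}$. Operator norms multiply under tensor products, which proves (i).

(ii) For disjoint $S,A\subseteq V$, put
$$\Phi_{S,A}=\prod_{v\in A}(I-E_v)\prod_{v\notin S\cup A}E_v\,\Phi.$$
This depends only on the items in $S\cup A$. For $v\notin S$,
$$\Phi-E_v\Phi=\sum_{A:\ v\in A\subseteq V\setminus S}\Phi_{S,A}.$$

Set $\eta=\lambda/2$, so that $\sum_{A\ni v}\eta^{|A|}\le\eta(1+\eta)^{|V|}<\lambda$. On the event in (ii), every $S\ne V$ therefore admits a nonempty $A\subseteq V\setminus S$ with $|\Phi_{S,A}|_n>\eta^{|A|}$.

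Start from $S=\varnothing$ and repeatedly add such a block. This produces an ordered partition of $V$. For a fixed partition, (i) and Markov's inequality bound the probability of each block's inequality, given the earlier blocks, by $(\eta^2N)^{-|A|}$. There are at most $|V|^{|V|}$ ordered partitions, and a union bound finishes the proof. ∎

Note that $E_v\Phi$ is also the mean obtained when item $v$ is not planted.

### B.4 Proof of Theorem 3

We attach a hidden chain of vectors to each of $M$ directions. Completing any one chain creates a distant minimizer. We then show that a protocol can follow only a small fraction of the chains to their ends.

*Step 1: choosing the directions.* Let $L=\lceil\log_4d\rceil+1$, so that $\sqrt d\le2^{L-1}<2\sqrt d$. Choose an orthonormal basis greedily: $e_j$ maximizes $\|\cdot\|$ among unit vectors orthogonal to its predecessors. Put $\omega_j=\|e_j\|$.

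Let $\Pi_k$ project onto the basis vectors with $2^k\le j<2^{k+1}$. There are at most $2L$ such blocks, so
$$\|x\|^2\le2L\sum_k\omega_{2^k}^2|\Pi_kx|^2.$$
Definition 3 gives $\kappa^2\le4L^2\max_m m\omega_m^2$. Fix a small universal constant $c_1$. Decreasing the maximizing $m$ if necessary, we obtain $M\ge1$ with
$$M(L+1)\le c_1d,\qquad \sqrt M\,\omega_M\ge c\kappa L^{-3/2}. \tag{5}$$

*Step 2: the distributions.* For $j\le M$, let $u_{j,0}=e_j$, and let $u_{j,1},\ldots,u_{j,L}$ be independent $N(0,I/d)$ vectors. Let $U$ be the matrix with these $M(L+1)$ columns, and let $\mathcal G$ be the event that its singular values lie in $[1/2,2]$.

An $m\times k$ standard Gaussian matrix has norm at most $C(\sqrt m+\sqrt k)$ with probability $0.999$. If $m\ge k$, its singular values are within $C\sqrt k$ of $\sqrt m$ with the same probability (Vershynin, 2018, Chapter 4). Applying these facts to the blocks of $U^\top U$ gives $\Pr(\mathcal G)\ge0.99$ for small $c_1$.

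With the convention $u_{j,-1}=u_{j,L+1}=0$, define the *links*
$$a_{j,l}=u_{j,l-1}+u_{j,l},\qquad 0\le l\le L+1.$$
The even links of chain $j$ sum to $\sum_lu_{j,l}$, and so do its odd links. Distinct links of the same parity involve disjoint sets of columns.

Fix a sufficiently small universal constant $c_0$. For $s=0,\ldots,L-1$, set
$$b_s=2400L^4\,4^s,\qquad N_s=2^{b_s},\qquad p_s=2^s\sqrt{\frac{c_0M}{n\varepsilon^2}},\qquad T_s=\frac{p_s}{64\mu L}.$$
Also set
$$r=\frac{T_0\sqrt{d/b_0}}{96L^2},\qquad \theta_j=r\sum_lu_{j,l}.$$
The law $P_U$ is a mixture of the following types of record.

- **Polytopes.** For each scale $s$ and each parity, a type has probability $p_s$. Its record is $rL$ times the symmetric convex hull of the following vectors, over all $j$ and all $l$ of that parity.
  - For $l\le1$, include $a_{j,l}$ itself.
  - For $2\le l\le L$, include a list of length $N_s$ with $N(0,2I/d)$ decoys and with $a_{j,l}$ planted.
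  - For $l=L+1$, include a list of length $N_s$ with $N(0,I/d)$ decoys and nothing planted.
- **Subspaces.** With probability $p_0$, the record is $\operatorname{span}\{\theta_j:j\in\Omega\}$, for a uniformly random subset $\Omega$ of $\{1,\ldots,M\}$.
- **Ball.** Otherwise, the record is the Euclidean ball of radius $T_{L-1}$ about the origin.

Decoys, planting positions and $\Omega$ are drawn afresh for each user. The types other than the ball have total probability at most $4p_{L-1}\le8\sqrt{c_0}\le1/400$.

The alternative $Q_{U,i}$ makes two changes. It plants $a_{i,L+1}$ in its list at every scale, and it conditions $\Omega$ to contain $i$. On $\mathcal G$, every record under $Q_{U,i}$ contains $\theta_i$, so $\theta_i$ minimizes that risk.

*Step 3: on $\mathcal G$, the law $P_U$ belongs to $\mathcal P(\mu)$.* Every record contains $0$, which is therefore a minimizer with risk zero. Fix $x$ with $|x|\le1$.

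Let $x^{\rm e}=Uw^{\rm e}$ and $x^{\rm o}=Uw^{\rm o}$ be the projections of $x$ onto the spans of the even and the odd links with $l\le L$. Let $\beta_{j,l}$ be the coefficients of the links in these projections, with $\beta_{j,L+1}=0$. The entries of $w^{\rm e}-w^{\rm o}$ are $\pm(\beta_{j,l}-\beta_{j,l+1})$, so $|\beta|\le(L+1)|w^{\rm e}-w^{\rm o}|$. Consequently,
$$|x^{\rm e}|\le2\sqrt2\,|\beta|\le4\sqrt2(L+1)|x^{\rm e}-x^{\rm o}|.$$
It follows that $|x|\le8L(|x-x^{\rm e}|+|x-x^{\rm o}|)$. For one of the two parities, there is thus a unit vector $v$ orthogonal to all its links with $l\le L$ such that $\langle v,x\rangle\ge|x|/(16L)$.

A polytope of that parity and scale $s$ has at most $dN_s$ decoys. The Gaussian maximal inequality gives
$$\mathbb E\operatorname{dist}(x,K)\ge\frac{|x|}{16L}-3rL\sqrt{\frac{b_s}{d}}=\frac{2|x|-T_s}{32L}.$$
When $T_s\le|x|\le2T_s$, this type contributes at least $2\mu T_s|x|\ge\mu|x|^2$ to the risk.

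For $|x|\le T_0$, project $x$ onto the subspaces indexed by $\Omega$ and by its complement. The two coefficient vectors have disjoint supports, so the same argument bounds $|x|$ by five times the sum of the two distances. The subspace type therefore contributes at least $p_0|x|/10\ge\mu|x|^2$.

For $|x|\ge2T_{L-1}$, the ball contributes at least $|x|/4\ge\mu|x|^2$.

*Step 4: influential links.* Draw $U$, and then draw the transcript $z$ under $P_U$. The following definitions depend on $(U,z)$. Set $\lambda=d^{-2}$.

For a polytope type $\tau$, let $H_\tau$ index its planted links. For $S\subseteq H_\tau$, let $\Phi_\tau^S$ be the mean of $\varphi(z,K)$ under this type when only the links in $S$ are planted. Links with $l\le1$ are always retained.

Let $S_\tau$ minimize $|\Phi_\tau^{H_\tau}-\Phi_\tau^S|_n+\lambda|S|$, with ties broken in a fixed order. Comparing $S_\tau$ with $H_\tau$, and with $S_\tau\setminus\{v\}$, gives
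$$|\Phi_\tau^{H_\tau}-\Phi_\tau^{S_\tau}|_n\le\frac1d,\qquad |\Phi_\tau^{S_\tau}-\Phi_\tau^{S_\tau\setminus\{v\}}|_n\ge\lambda\quad\text{for all }v\in S_\tau. \tag{6}$$

Let $\Delta_{j,s}$ be the change in the mean of $\varphi$ caused by additionally planting $a_{j,L+1}$, in the type with scale $s$ and the parity of $L+1$. Define ranks as follows, with $\max\varnothing=-\infty$:

- $\sigma(j,1)=L-1$;
- for $2\le l\le L$, $\sigma(j,l)$ is the largest scale of a type $\tau$ with $(j,l)\in S_\tau$;
- $\sigma(j,L+1)$ is the largest $s$ with $|\Delta_{j,s}|_n\ge\lambda$.

Call chain $j$ *exposed* if $\sigma(j,L+1)\ge0$. For an exposed chain, let $l$ be the first maximizer of $l+\sigma(j,l)$, and give the chain the label $(l,s)$ with $s=\sigma(j,l)$.

The value at $l=L+1$ exceeds the value at $l=1$, so the label has $l\ge2$. Maximality also gives
$$\sigma(j,l')\le s+1\qquad\text{for }l'\in\{l-1,l,l+1\},\ l'\le L+1. \tag{7}$$

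*Step 5: few chains are exposed.* There are at most $L^2$ labels. If more than $M/100$ chains are exposed, then the set $V$ of chains with some label $(l,s)$ has $|V|\ge M/(100L^2)$.

Fix a possible value of $(l,s,V,(S_\tau)_\tau)$ with this property, and let $\mathcal E$ be the event that it occurs. There are at most $L^22^{ML^2}\le e^{ML^2}$ such values.

Using these fixed sets, define a reference law $P'_U$. The subspace type and all polytopes of scale at most $s+1$ are replaced by the ball. Each remaining polytope type $\tau$ plants only $S_\tau$. On $\mathcal E$, the first bound in (6) gives
$$D_z(P_U,P'_U)\le16p_s+4p_{L-1}/d\le20p_s.$$
For small $c_0$, it follows that $400n\varepsilon^2D_z(P_U,P'_U)^2\le4^sM$ on $\mathcal E$.

The key point is that $P'_U$ does not depend on the columns that form $a_{j,l}$ for $j\in V$. These columns occur only in links $l-1$, $l$ and $l+1$ of chain $j$. By (7), none of these links is planted at a remaining scale. If $l=2$, then (7) gives $s+1\ge L-1$, so no polytope type remains and the link $a_{j,1}$ disappears as well.

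Under the reference experiment, therefore, the links $(a_{j,l})_{j\in V}$ keep their independent prior laws given $z$ and the other columns. This conditioning also fixes every other link of the same parity.

If $l\le L$, apply Lemma 2(ii) to $\Phi_\tau^{S_\tau}$, where $\tau$ has scale $s$ and the parity of $l$, using the second bound in (6). If $l=L+1$, the events $|\Delta_{j,s}|_n\ge\lambda$ are conditionally independent, and Lemma 2(i) bounds each probability by $1/(\lambda^2N_s)$. In both cases, the reference probability of $\mathcal E$ is at most
$$(4d^5/N_s)^{|V|}\le e^{-b_s|V|/2}\le\exp(-12\cdot4^sML^2).$$

Now apply (3) for each $U$, with $x=4^sM$ and $y=ML^2$, and integrate over $U$. In the original experiment, $\Pr(\mathcal E)\le2e^{-10ML^2}$. By a union bound, at most $M/100$ chains are exposed, except with probability $0.001$.

*Step 6: conclusion.* Draw $i$ uniformly from $\{1,\ldots,M\}$, independently of $(U,z)$. Chain $i$ is exposed with probability at most $0.011$.

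For the subspace type, conditioning on $i\in\Omega$ changes the mean of $\varphi$ by its $i$-th first-order Fourier coefficient as a function of $\Omega$. By Parseval's identity, the squared norms of these coefficients sum to at most one. The change therefore has norm at most $10/\sqrt M$, except with probability $0.01$.

Outside these two exceptional events,
$$D_z(P_U,Q_{U,i})\le\frac{10p_0}{\sqrt M}+2p_{L-1}\lambda\le\frac{14p_0}{\sqrt M}.$$
Thus $n\varepsilon^2D_z^2\le196c_0$, which meets the condition in (4) for small $c_0$.

The Gaussian part of $\theta_i$ is symmetric, so the triangle inequality gives $\|\theta_i\|\ge r\omega_M$ with probability at least $1/2$. From this subtract $0.01$ for the failure of $\mathcal G$, $0.021$ for the two exceptional events, $0.15$ for (4), and $0.05$ for the event $0\notin C_n$. With probability at least $1/4$, then, $\mathcal G$ holds and $\operatorname{diam}C_n\ge r\omega_M$.

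The same probability bound must hold for some fixed $U$ in $\mathcal G$. Finally, by (5),
$$r\omega_M\ge\frac{c\,\omega_M\sqrt{Md/n}}{\mu\varepsilon L^5}\ge\frac{c\,\kappa\sqrt{d/n}}{\mu\varepsilon\log^7d}.\qquad∎$$

### B.5 Proof of Theorem 4

*Step 1: the distribution.* For a small universal constant $c_0$, put
$$r=\frac{c_0d}{\mu\varepsilon}\sqrt{\frac{\log(1/\alpha)}n},\qquad T_j=\frac{64\cdot2^j}{\sqrt d}.$$
Then $\mu r\le c_0$. In this proof, decoys are uniformly random unit vectors. The law $P$ has the following types.

- With probability $2\mu rT_0$, the record is the span of a list of length $\lfloor d/2\rfloor$.
- For each $j\ge0$ with $T_j<2$, with probability $16\mu rT_j$ the record is $rK_j$. Here $K_j$ is the symmetric convex hull of a list of length $16^jd$.
- Otherwise, the record is the Euclidean ball of radius $r$ about the origin.

The types other than the ball have total probability at most $160c_0\le1/400$.

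*Step 2: quadratic growth.* Fix $j$ with $T_j<2$, which forces $d>1024$, and let $m=\lceil16/T_j^2\rceil$. By Maurey's sampling lemma (Vershynin, 2018, Theorem 0.0.2), every point of $K_j$ is within $m^{-1/2}\le T_j/4$ of an average of $m$ signed list entries. The logarithm of the number of such averages is at most
$$m\log\{e(1+2\cdot16^jd/m)\}\le\frac{d\log(513e\cdot64^j)}{204\cdot4^j}\le\frac d8.$$

If $|x|=T_j$ and $\operatorname{dist}(x,K_j)\le T_j/4$, then $x$ makes an angle of at most $\pi/6$ with one of these averages. Each such spherical cap has measure at most $e^{-3d/8}$ (Ball, 1997, Lemma 2.2). By rotation invariance, the event has probability at most $e^{-d/4}\le1/2$.

Hence $\mathbb E\operatorname{dist}(x,K_j)\ge|x|/8$ for $|x|=T_j$, and by convexity also for $|x|\ge T_j$. Type $j$ therefore contributes at least $\mu|x|^2$ to the risk when $rT_j\le|x|\le2rT_j$.

The random span has $\mathbb E\operatorname{dist}(x,K)\ge\mathbb E\operatorname{dist}(x,K)^2/|x|\ge|x|/2$, which covers $|x|\le rT_0$. The ball covers $2r\le|x|\le1$. Thus $P\in\mathcal P(\mu)$, with minimizer $0$.

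*Step 3: the alternatives.* Let $Q_u$ plant the unit vector $u$ in every list. Then $ru$ minimizes its risk. For $u$ uniform and independent of $z$, Lemma 2(i) gives
$$\{\mathbb E_uD_z(P,Q_u)^2\}^{1/2}\le\frac{2\mu rT_0}{\sqrt{\lfloor d/2\rfloor}}+\sum_j\frac{16\mu rT_j}{4^j\sqrt d}\le\frac{2300\mu r}{d}.$$
For small $c_0$, the condition in (4) holds with probability at least $0.99$. Both $0$ and $ru$ therefore belong to $C_n$ with probability at least $0.79$. Hence $\operatorname{diam}C_n\ge r\operatorname{med}\|u\|$ with probability at least $1/4$.

Finally, let $\omega=\max_{|x|=1}\|x\|$. There is a unit vector $v$ with $\|u\|\ge\omega|\langle u,v\rangle|$ for all $u$, so $\operatorname{med}\|u\|\ge c\omega/\sqrt d$. Concentration on the sphere gives $\mathbb E(\|u\|-\operatorname{med}\|u\|)^2\le C\omega^2/d$. Together these yield
$$\operatorname{med}\|u\|\ge c(\mathbb E\|u\|^2)^{1/2}=c(\mathbb E\|G\|^2/d)^{1/2}.\qquad∎$$

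### B.6 Proof of Proposition 1

At any minimizer $\theta^*$, there is a measurable selection $G(X)\in\partial\ell(\theta^*;X)$ with mean zero (Rockafellar & Wets, 1982). By the bounded differences inequality, its empirical mean has length at most $\gamma_n$ with probability at least $1-\alpha$. This proves coverage.

Let $r=9\gamma_n/\mu$, which is at most one for large $n$. Define
$$R(x;X)=\ell(x;X)-\ell(\theta^*;X)-\langle G(X),x-\theta^*\rangle.$$
This function is nonnegative, convex and 2-Lipschitz in $x$. On the sphere $|x-\theta^*|=r$, it is at most $2r$ and has mean at least $\mu r^2$. At a fixed point of the sphere, its empirical mean falls below $\mu r^2/2$ with probability at most $e^{-n\mu r/16}$.

A net of the sphere with mesh $\mu r^2/8$ needs at most $(17/(\mu r))^d$ points. Since $n\mu r\ge9\sqrt n$, for large $n$ the empirical mean is at least $\mu r^2/4$ on the whole sphere with probability at least $1-\alpha$.

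On both events, convexity shows that for $|x-\theta^*|\ge r$, the empirical risk at $x$ exceeds its value at $\theta^*$ by at least
$$(\mu r/4-\gamma_n)|x-\theta^*|>\gamma_n|x-\theta^*|.$$
No such $x$ can have a subgradient of length at most $\gamma_n$. ∎
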